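# Error Quantiles below the Variance Barrier: Robust Randomized Quasi Monte Carlo Methods for Curved Singularities

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We integrate periodic functions on $[0,1]^d$, $d\ge 2$, that are smooth except for a jump across an unknown smooth hypersurface. Every linear rule with $N$ nodes has a root mean squared error of order at least $N^{-1/2-1/(2d)}$ on the indicator of some ball. Variance-based guarantees for robust Randomized Quasi Monte Carlo (RQMC) methods inherit this barrier. We show that the error quantiles themselves do not.

For $d=2$, we construct $N$ uniformly distributed points whose plain average has, at any fixed confidence level, an error $\mathcal O(\sqrt{\log N}/N)$ for analytic data and $\mathcal O(N^{-1+1/(2r+2)})$ for $C^r$ data, $r\ge2$. At fixed confidence levels of at least $2/3$, both orders are optimal among all non-adaptive algorithms. In particular, there are $N$-point sets for which 99% of the discs with radius in $[1/8,1/4]$ have discrepancy $\mathcal O(\sqrt{\log N})$, although the quadratic mean over these discs is always of order at least $N^{1/4}$.

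For $d\ge3$ and analytic data we reach, up to a logarithm, the barrier of dimension $d-1$; we do not know whether this is optimal. The upper bounds for analytic data extend to square integrable power singularities, and a median of replicates gives high confidence. The main tool is a random field of hyperplanes, of Besicovitch type, to which a given hypersurface is very likely nowhere tangent.

KEYWORDS: Robust statistics; Quasi Monte Carlo methods; irregularities of distribution; Besicovitch sets

MSC2020: 65C05; 11K38; 62G35; 28A75

## 1 Introduction

**Context.** Let $\mu(F)=\int_{[0,1]^d}F(z)\,dz$. An RQMC estimate of $\mu(F)$ is an average

$$\bar\mu_N(F)=\frac1N\sum_{j=1}^N F(\mathbf X_j) \tag{1.1}$$

over dependent points, each uniform on the cube. We denote its standard deviation by $\sigma_N(F)$. Gobet, Lerasle and Métivier [7] assess an estimator $\hat\mu$ through its error quantile

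$$e(\hat\mu,\delta,F)=\inf\{\varepsilon>0:\ \mathbb P(|\hat\mu(F)-\mu(F)|>\varepsilon)\le\delta\}.$$

They aggregate $n$ independent copies of (1.1) with a robust mean estimator, at a budget $B=nN$. The resulting bound has order $\sigma_N(F)\sqrt{\log(2/\delta)/n}$, so every variance reduction becomes a quantile reduction.

We ask whether quantiles can converge faster than the standard deviation of *any* point set allows. The question matters most for integrands with a jump or a singularity along an unknown curved hypersurface, because the variance is then known to be stuck. By the work of Beck [4] and Montgomery [17], the root mean squared error (RMSE) over indicators of balls cannot have smaller order than

$$N^{-\frac12-\frac1{2d}}. \tag{1.2}$$

Stratified sampling attains (1.2), see He and Owen [12]. For scrambled nets, see [13].

**Related work.** For smooth integrands, medians of randomized nets or lattices can be much more accurate than their means [8, 18, 21]. For flat boundaries, Beck and Chen [5] and Chen and Travaglini [6] found point sets whose $L^1$ discrepancy for half-spaces is polylogarithmic. These results exploit the fact that a flat boundary has a single normal direction, whereas a sphere has all of them.

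For curved boundaries, rates better than (1.2) are known for nonlinear estimators built on a reconstruction of the set [15, 2, 1]. They can also be obtained by preintegration, if a direction transversal to the jump is known [10]. To our knowledge, no linear rule chosen without knowledge of the boundary was known to improve the exponent in (1.2), even with probability $3/4$ and even for discs.

**Our contributions.** The integrands are periodic and locally of the form $a_0+a_1\phi^{-A}\mathbb 1_{\phi>0}$, with $\nabla\phi\neq0$ (Definition 2.1). The data $a_0,a_1,\phi$ are either analytic, with $0\le A<1/2$, or of class $C^r$, with $r\ge2$ and $A=0$. Corners and crossings of the singular set are excluded. Set

$$\varepsilon_N=\frac1{\sqrt N}\Big(\frac DN\Big)^{\frac{1-2A}{2(d-1)}},\qquad D=\begin{cases}\log N&\text{for analytic data},\\ N^{\frac{d}{(2r+1)(d-1)+1}}&\text{for }C^r\text{ data}.\end{cases} \tag{1.3}$$

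For each class and each uncertainty level $\eta$, Theorem 5.1 provides a rule of the form (1.1) with

$$e(\bar\mu_N,\eta,F)\le e^{C/\eta}\,\varepsilon_N$$

uniformly over the class. The median of $\mathcal O(\log(1/\delta))$ replicates then has error $\mathcal O(\varepsilon_N)$ with probability $1-\delta$.

| Integrands | Lower bound on the RMSE of linear rules | Quantile rate $\varepsilon_N$ |
|---|---|---|
| $d=2$, analytic jump | $N^{-3/4}$ | $N^{-1}\sqrt{\log N}$ |
| $d=2$, $C^r$ jump | $N^{-3/4}$ | $N^{-1+1/(2r+2)}$ |
| $d\ge2$, analytic, exponent $A$ | $N^{-\frac12-\frac{1-2A}{2d}}$ | $N^{-\frac12}(N/\log N)^{-\frac{1-2A}{2(d-1)}}$ |

Theorem 5.3 shows that the first two quantile rates are optimal among all non-adaptive algorithms, linear or not, at fixed uncertainty $\delta\le1/3$. Corollary 5.2 gives the consequence for the discrepancy of balls.

The points lie on a small number of pieces of hyperplanes. Integrating along a hyperplane smooths the singularity, unless the hyperplane is tangent to it. Parallel hyperplanes are always tangent to a sphere somewhere. We show that this can be avoided when their direction jumps at random, at every dyadic scale.

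**Outline.** Section 2 defines the classes and proves the variance barrier. Section 3 constructs the field of hyperplanes, and Section 4 the point sets. Section 5 contains the main results. The longer proofs are in Appendices A and B.

## 2 Can the variance be small when the singular set is curved?

For $A\in[0,1/2)$, let $s_A(u)=u^{-A}$ if $u>0$ and $s_A(u)=0$ otherwise.

**Definition 2.1.** *Let $L\ge1$. A $\mathbb Z^d$-periodic function $F$ belongs to $\mathcal F_{\omega,A}(L)$ if, on every open ball of radius $1/L$, it has a representation*

$$F=a_0+a_1\,s_A(\phi),\qquad|\nabla\phi|\ge1/L,$$

*where each $f\in\{a_0,a_1,\phi\}$ is smooth and satisfies $|\partial^\alpha f|\le L^{|\alpha|+1}\alpha!$ for all $\alpha$. For an integer $r\ge2$, the class $\mathcal F_r(L)$ is defined in the same way, with $A=0$, with $C^r$ functions, and with the bounds required only for $|\alpha|\le r$.*

These classes are translation invariant and increase with $L$. Away from the singular set one takes $a_1=0$ and $\phi$ affine. Throughout, $\mathcal F$ is one of these classes, and $c,C$ are positive constants depending only on $d$ and $\mathcal F$.

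For $x\in[0,1]^d$ and $R\in[1/8,1/4]$, let $F_{x,R}$ be the periodization of $z\mapsto s_A(R^2-|z-x|^2)$. These functions belong to $\mathcal F_{\omega,A}(L)$ for $L$ large enough. For $A=0$ they are indicators of balls. The next statement is the bound of [4, 17] in the form that we need.

**Proposition 2.2.** *Let $\hat\mu(F)=\sum_{j=1}^Nw_jF(z_j)$, with random nodes and real weights that do not depend on $F$. If $(x,R)$ is uniform and independent of the rule, then*

$$\mathbb E|\hat\mu(F_{x,R})-\mu(F_{x,R})|^2\ge c\,N^{-1-\frac{1-2A}{d}}.$$

*Proof.* We may fix the nodes and weights. Put $\Delta=\sum_j w_j\delta_{z_j}-dz$ and $\beta=(d+1)/2-A$. For $p\in\mathbb Z^d\setminus\{0\}$, we have [9, Appendix B]

$$\widehat{F_{0,R}}(p)=\pi^{A}\Gamma(1-A)\,(R/|p|)^{d/2-A}J_{d/2-A}(2\pi R|p|).$$

By the asymptotics of Bessel functions, the mean over $R$ of $|\widehat{F_{0,R}}(p)|^2$ is at least $c(1+|p|)^{-2\beta}$. This also holds for $p=0$. Parseval's identity in $x$ then bounds the mean squared error from below by $c\|\Delta\|^2_{H^{-\beta}}$.

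Cut the torus into between $2N$ and $CN$ equal cubes. Let $\psi$ be the sum of rescaled copies of a fixed smooth nonnegative bump, one in each cube whose interior contains no node. Then $|\int\psi\,d\Delta|\ge c$. Interpolation between integer orders gives $\|\psi\|_{H^\beta}\le CN^{\beta/d}$. Hence $\|\Delta\|_{H^{-\beta}}\ge cN^{-\beta/d}$. ∎

Thus, whatever the point set, $\sigma_N(F)/\sqrt n\ge cB^{-1/2-(1-2A)/(2d)}$ for some $F=F_{x,R}$. A bound expressed through the variance cannot give more.

## 3 Random slopes that avoid tangencies

Put $k=d-1$ and write $z=(y,z_d)$ with $y\in\mathbb R^k$. A *slope* $v\in\mathbb R^k$ defines the parallel hyperplanes $z_d+v\cdot y=t$.

### 3.1 A critical branching estimate

Let $\mathcal Q_j$ be the family of dyadic subcubes of $[0,1)^d$ of side $2^{-j}$. The unit cube receives a slope that is uniform on $[0,1]^k$. A cube $P\in\mathcal Q_j$ with parent $P'$ receives the slope

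$$V_P=V_{P'}+2^{-j}\epsilon_P\,e_1,$$

where the $\epsilon_P$ are independent fair signs, independent of the initial slope. All slopes lie in $[-1,2]^k$. We stop at a depth $m$.

**Lemma 3.1.** *Let $(S_Q)_{Q\in\mathcal Q_m}$ be Borel subsets of $\mathbb R^k$. For a coarser cube $P$, put $S_P=\bigcup_{Q\subset P}S_Q$. Assume that, for some integer $\kappa\ge1$ and all $1\le j\le m$:*

1. *$\operatorname{diam}S_P\le\kappa2^{-j}$ for every $P\in\mathcal Q_j$;*
2. *at most $\kappa2^{jk}$ cubes $P\in\mathcal Q_j$ have $S_P\ne\emptyset$.*

*Then $\mathbb P(V_Q\in S_Q\text{ for some }Q\in\mathcal Q_m)\le C_{\kappa,d}/m$.*

The expected number of hits can be of order one, so a union bound is useless. The lemma says that the hits cluster, as the survivors of a critical branching process do. The same mechanism underlies Lyons' percolation estimate [16], the random Cantor sets of Peres and Solomyak [19], and the random Kakeya sets of Bateman and Katz [3]. We give a direct proof.

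*Proof.* For $P\in\mathcal Q_j$ and $v\in\mathbb R^k$, let $Z_P(v)$ count the cubes $Q\in\mathcal Q_m$, $Q\subset P$, such that $v+V_Q-V_P\in S_Q$. Define

$$g_P(v)=-\log\mathbb E\,e^{-Z_P(v)},\qquad g_P^\pm(v)=g_P(v\pm2^{-j}e_1),\qquad u_j=\sum_{P\in\mathcal Q_j}\int_{\mathbb R^k}g_P .$$

Let $j\ge1$. If $S_P=\emptyset$, then $g_P=0$. Otherwise $g_P$ vanishes outside a ball of radius $(\kappa+1)2^{-j}$, because $|V_Q-V_P|\le2^{-j}$. Both $g_P^\pm$ then vanish outside a ball $O_P$ of radius $(\kappa+2)2^{-j}$. At each level, the volumes of the balls $O_P$ sum to at most $W=\kappa(2\kappa+4)^k$. Since $g_Q=\mathbb 1_{S_Q}$ at level $m$, we have $u_m\le W$.

The children of $P'\in\mathcal Q_{j-1}$ use independent signs. Therefore

$$g_{P'}=-\sum_{P}\log\frac{e^{-g_P^+}+e^{-g_P^-}}2=\sum_{P}\Big(\frac{g_P^++g_P^-}2-\log\cosh\frac{g_P^+-g_P^-}2\Big),$$

where the sums run over these children. Integrating gives

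$$u_{j-1}=u_j-\sum_{P\in\mathcal Q_j}\int\log\cosh\frac{g_P^+-g_P^-}2. \tag{3.1}$$

In particular, $u_j\le W$ for all $j$.

After $\kappa+2$ translations by $2^{1-j}e_1$, the support of $g_P$ is disjoint from its original position. The triangle inequality in $L^1$ thus yields

$$2\int g_P\le(\kappa+2)\int|g_P^+-g_P^-|.$$

Apply Jensen's inequality on the disjoint union of the balls $O_P$, and use $\log\cosh x\ge x^2/3$ on $[0,1]$. Then (3.1) gives

$$u_j-u_{j-1}\ge W\log\cosh\frac{u_j}{(\kappa+2)W}\ge\gamma u_j^2,\qquad\gamma=\frac1{3(\kappa+2)^2W}.$$

If $u_0>0$, this implies $1/u_{j-1}\ge1/u_j+\gamma$ for each $j$. In all cases $u_0\le1/(\gamma m)$. Finally, the total number $Z$ of hits satisfies

$$\mathbb P(Z\ge1)\le2\,\mathbb E(1-e^{-Z})\le2u_0. \qquad∎$$

### 3.2 Transversality

For a dyadic cube $P$, let $P^*$ be the open concentric cube whose side is $8d$ times larger. Note that $Q\subset P$ implies $Q^*\subset P^*$.

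Let $F\in\mathcal F$, and let $j_0$ be a sufficiently large integer depending only on $d$ and $\mathcal F$. For each $P_0\in\mathcal Q_{j_0}$, fix a representation of $F$ on a ball containing $P_0^*$, and use it for all subcubes of $P_0$. Second derivatives are bounded, so we can choose $j_0$ such that one partial derivative of $\phi$ has modulus at least $1/(2L\sqrt d)$ throughout $P_0^*$. Hence

$$|\{z\in P_0:|\phi(z)|\le u\}|\le Cu\qquad(u>0). \tag{3.2}$$

In particular, $\|F\|_{L^2}\le C$.

From now on $m\ge j_0$ and $\rho=2^{-m}$. The derivatives of $\phi$ along the hyperplanes of slope $v$ are

$$T_i(z,v)=\partial_i\phi(z)-v_i\,\partial_d\phi(z),\qquad1\le i\le k.$$

**Definition 3.2.** *The slopes are $F$-transversal if every $Q\in\mathcal Q_m$ satisfies one of the following conditions:*

- *(a) $|\phi|\ge\rho$ on $Q^*$;*
- *(b) for some $i$, $|T_i(\cdot,V_Q)|\ge\rho$ on $Q^*$.*

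**Proposition 3.3.** *For every $F\in\mathcal F$, the slopes are $F$-transversal with probability at least $1-C/m$.*

*Proof.* Let $S_Q$ be the set of $v\in[-1,2]^k$ for which both conditions fail when $V_Q=v$. We check the hypotheses of Lemma 3.1. They are trivial for bounded $j$, so let $j\ge j_0$ be large and let $P\in\mathcal Q_j$ have $S_P\neq\emptyset$.

Since (a) fails for a subcube of $P$, we have $|\phi|\le C2^{-j}$ on $P$. By (3.2), there are at most $C2^{jk}$ such cubes $P$.

Let $z_P$ be the centre of $P$. Since (b) fails and $T$ is Lipschitz in $z$, every $v\in S_P$ satisfies

$$|\nabla_y\phi(z_P)-v\,\partial_d\phi(z_P)|\le C2^{-j}.$$

As $|\nabla\phi|\ge1/L$ and $v$ is bounded, this forces $|\partial_d\phi(z_P)|\ge c$ for large $j$. Subtracting the inequalities for two elements of $S_P$ gives $\operatorname{diam}S_P\le C2^{-j}$. ∎

## 4 Sliced point sets

The letter $K$ denotes quantities in $[1,\rho^{-C}]$ that depend neither on $N$ nor on $F$. Its value may change from line to line.

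### 4.1 Smoothness of the sections

Set $\ell=r$ in the $C^r$ case and $\ell=\lceil\log N\rceil$ in the analytic case, where $N\ge3$. Following [14, Section 1.3], let $\chi$ be the convolution of $\mathbb 1_{[0,1]}$ with $\ell+1$ copies of the uniform density on $[-\frac1{2\ell+2},\frac1{2\ell+2}]$. Then $\chi$ is $C^\ell$, it is supported in $[-\frac12,\frac32]$, and its integer translates sum to one. Moreover, $|\chi^{(i)}|\le(2\ell+2)^i$ for $i\le\ell$.

For $Q=\rho(p+[0,1)^d)\in\mathcal Q_m$, put $\chi_Q(z)=\prod_i\chi(z_i/\rho-p_i)$. For a periodic function $f$, define the section function

$$G_{Q,f}(t)=\int_{\mathbb R^k}(\chi_Qf)(y,t-V_Q\cdot y)\,dy.$$

It is supported in an interval of length at most $C$, and $\mu(f)=\sum_Q\int G_{Q,f}$.

The next lemma is a local and quantitative form of smoothing by preintegration [10]. It is proved in Appendix A.

**Lemma 4.1.** *Let $f=1$, or let $f=F\in\mathcal F$ with $F$-transversal slopes. Then $G_{Q,f}$ is $C^\ell$ and $\|G_{Q,f}^{(\ell)}\|_\infty\le(K_0\ell)^\ell$, where $K_0\in[1,\rho^{-C}]$ depends only on $d$, $\mathcal F$ and $m$.*

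### 4.2 A measure carried by few hyperplanes

We replace the integral in $t$ by a positive discrete measure $\lambda$.

- In the analytic case, $h=1/(K_0\ell)$ and $\lambda=h\sum_{j\in\mathbb Z}\delta_{hj}$.
- In the $C^r$ case, $h=1/D$ and we use a stochastic quadrature in the spirit of Haber [11]. Let $M$ be the $r$-fold convolution of $\mathbb 1_{[0,1]}$, and let the $U_j$ be independent and uniform on $[0,1]$. Set

$$\lambda=\sum_{j\in\mathbb Z}\lambda_j,\qquad\lambda_j=h\sum_{i=0}^{r-1}M(i+U_j)\,\delta_{h(j+i+U_j)}.$$

In both cases $1\le1/h\le KD$, the weights are at most $h$, and a unit interval contains at most $C/h$ nodes. Define the positive measure

$$\nu(f)=\sum_{Q\in\mathcal Q_m}\lambda(G_{Q,f}).$$

**Proposition 4.2.** *Conditionally on any $F$-transversal slopes, $\mathbb E|\nu(f)-\mu(f)|^2\le K\varepsilon_N^2$ for $f\in\{1,F\}$. Moreover, there is $K_1\le\rho^{-C}$ such that $N\ge K_1$ implies $Nh\ge1$ and $\nu(1)\ge1/2$, whatever the slopes.*

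*Proof.* There are $\rho^{-d}$ cubes, so it suffices to treat one function $G=G_{Q,f}$.

In the analytic case, Poisson summation and Lemma 4.1 give

$$\Big|\lambda(G)-\int G\Big|\le\sum_{j\ne0}\Big(\frac h{2\pi|j|}\Big)^\ell\|G^{(\ell)}\|_1\le C(2\pi)^{-\ell}\le\frac CN\le C\varepsilon_N.$$

In the $C^r$ case, $\mathbb E\lambda_j(G)=\int M(t/h-j)G(t)\,dt$, and these means sum to $\int G$. The Fourier transform of $M$ vanishes to order $r$ at the nonzero integers. By Poisson summation, $\lambda_j$ therefore agrees with its mean on polynomials of degree less than $r$. Taylor's formula yields

$$|\lambda_j(G)-\mathbb E\lambda_j(G)|\le Kh^{r+1}.$$

At most $C/h$ of these independent terms are nonzero. The variance is thus at most $Kh^{2r+1}$, which equals $K\varepsilon_N^2$ by (1.3).

These estimates also give the sure bounds $|\nu(1)-1|\le K/N$ and $|\nu(1)-1|\le Kh^r$, respectively. The last assertion follows from them and from the definition of $h$. ∎

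### 4.3 Equal weights

Assume $N\ge K_1$. We stratify $\nu$ along a space-filling curve, as He and Owen [12] do for the Lebesgue measure.

A *piece* is a pair $(Q,t)$, where $t$ is a node of $\lambda$, of weight $w_t$, and the hyperplane $z_d+V_Q\cdot y=t$ meets the support of $\chi_Q$. There are $J\le K/h$ pieces. Let $Y_Q$ be the projection of this support onto $\mathbb R^k$; it is a cube of side $2\rho$. For a piece $(Q,t)$, all the points $(y,t-V_Q\cdot y)$ with $y\in Y_Q$ lie in $Q^*$.

Parametrize $Y_Q$ by a rescaled Hilbert curve $y(x)$, $x\in[0,1]$, taken affine if $k=1$. This curve is continuous and preserves normalized Lebesgue measure. It maps the closed dyadic intervals of length $2^{-ks}$ onto distinct dyadic subcubes of relative side $2^{-s}$ [12, Section 2].

Concatenating the pieces gives a map and a density on $[0,J)$:

$$\Gamma(x)=(y(x),\,t-V_Q\cdot y(x)),\qquad\varpi(x)=w_t(2\rho)^k\chi_Q(\Gamma(x))\le h.$$

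They satisfy $\nu(f)=\int f(\Gamma(x))\varpi(x)\,dx$.

Cut $[0,J)$ into $N$ consecutive intervals of equal $\varpi$-mass, called strata. In each stratum, draw independently one point $x_j$ with density proportional to $\varpi$. The *sliced point set* is

$$\mathbf X_j=\Gamma(x_j)+\mathbf U\pmod 1,\qquad1\le j\le N,$$

where $\mathbf U$ is an independent uniform shift. Each $\mathbf X_j$ is uniform on the cube, and the construction does not use $F$.

**Proposition 4.3.** *Conditionally on $\lambda$ and on any $F$-transversal slopes, the average $N^{-1}\sum_jF(\Gamma(x_j))$ has mean $\nu(F)/\nu(1)$ and variance at most $K\varepsilon_N^2$.*

The proof is in Appendix A.

## 5 Error bounds for robust aggregation of sliced point sets

**Theorem 5.1.** *Let $d\ge2$. Let $\mathcal F$ be $\mathcal F_{\omega,A}(L)$ with $0\le A<1/2$, or $\mathcal F_r(L)$ with $r\ge2$, and let $\varepsilon_N$ be given by (1.3). There is a constant $C=C(d,\mathcal F)$ with the following properties.*

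*(i) For every $N\ge3$ and $\eta\in(0,1)$, there are random points $\mathbf X_1,\dots,\mathbf X_N$, each uniform on the cube, whose average (1.1) satisfies*

$$\sup_{F\in\mathcal F}e(\bar\mu_N,\eta,F)\le e^{C/\eta}\,\varepsilon_N.$$

*(ii) Let $\delta\in(0,1)$, let $n$ be the smallest odd integer with $n\ge8\log(1/\delta)$, and let $B\ge3n$. Let $\hat\mu_{B,\delta}$ be the median of $n$ independent copies of this average, with $\eta=1/4$ and $N=\lfloor B/n\rfloor$. Then*

$$\sup_{F\in\mathcal F}e(\hat\mu_{B,\delta},\delta,F)\le C\,\varepsilon_{\lfloor B/n\rfloor}.$$

*Proof.* Take $m=\lceil C_0/\eta\rceil$, with $C_0\ge j_0$ so large that the failure probability in Proposition 3.3 is at most $\eta/2$. Every quantity $K$ is then at most $e^{C/\eta}$.

If $N<K_1$, use independent uniform points. Their error quantile is at most $C/\sqrt\eta$, while $\varepsilon_N\ge1/N\ge1/K_1$. This proves (i) in that case.

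Otherwise, use the sliced point set. Since $\mathcal F$ is translation invariant, we may condition on $\mathbf U$ and assume $\mathbf U=0$. As $\nu(1)\ge1/2$,

$$\Big|\frac{\nu(F)}{\nu(1)}-\mu(F)\Big|\le2|\nu(F)-\mu(F)|+2|\mu(F)|\,|\nu(1)-1|.$$

Let $\mathcal T$ be the event that the slopes are $F$-transversal. Propositions 4.2 and 4.3 give

$$\mathbb E\big(|\bar\mu_N(F)-\mu(F)|^2\,\mathbb 1_{\mathcal T}\big)\le K\varepsilon_N^2.$$

Hence the error exceeds $\sqrt{2K/\eta}\,\varepsilon_N$ with probability at most $\eta/2+\mathbb P(\mathcal T^c)\le\eta$. This proves (i).

The median violates the bound of (i) only if at least half of the copies do. By Hoeffding's inequality, this has probability at most $e^{-n/8}\le\delta$. This proves (ii). ∎

Apply (i) to indicators of balls, and use Fubini's theorem to select one realization. This gives a deterministic statement.

**Corollary 5.2.** *For every $d\ge2$, $N\ge3$ and $\eta\in(0,1)$, there is a set $\mathcal P$ of $N$ points in the torus such that*

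$$\big|\#(\mathcal P\cap\mathsf B(x,R))-N\operatorname{vol}\mathsf B(x,R)\big|\le e^{C_d/\eta}\sqrt N\Big(\frac{\log N}N\Big)^{\frac1{2(d-1)}}$$

*for all centres and radii $(x,R)\in[0,1]^d\times[1/8,1/4]$ outside a set of relative measure at most $\eta$. For $d=2$, the right-hand side is $e^{C/\eta}\sqrt{\log N}$.*

An algorithm is *non-adaptive* if its random seed alone determines the nodes. Its output may be any measurable function of the seed and of the observed values. The following converse is proved in Appendix B.

**Theorem 5.3.** *Let $d=2$ and $L\ge100$, and let $\mathcal F$ be $\mathcal F_{\omega,0}(L)$ or $\mathcal F_r(L)$. For $N$ large enough, every non-adaptive randomized algorithm $\hat\mu$ with $N$ nodes satisfies*

$$\sup_{F\in\mathcal F}e(\hat\mu,\delta,F)\ge c\,\varepsilon_N\qquad\text{for all }\delta\le1/3.$$

We add some comments.

- **Planar jumps.** At any fixed uncertainty $\delta\le1/3$, an unbiased equal-weight average has the same order of accuracy as the best non-adaptive method. For $r=2$ this order is $N^{-5/6}$, the rate of the set-based volume estimators in [2, 1].

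- **Higher dimensions.** For analytic data, the exponent of $\varepsilon_N$ is that of Proposition 2.2 with $d$ replaced by $d-1$. For $C^r$ jumps, $\varepsilon_N$ beats (1.2) exactly when $r>d/2$.

- **Unbounded integrands.** In the plane, a singularity of exponent $A<1/2$ along an unknown analytic curve is integrated at the rate $N^{-1+A}(\log N)^{1/2-A}$. This is the exponent obtained in [7, Theorem 4.4] for singularities on the boundary of the cube.

- **Aggregation is needed at high confidence.** Take $A=0$ and a rule with $B$ nodes whose weights are nonnegative and sum to one. On indicators its error is at most one, so its mean squared error is at most $e(\hat\mu,\delta,F)^2+\delta$. For $d=2$, $\delta=B^{-2}$ and large $B$, Proposition 2.2 then gives a disc with quantile at least $cB^{-3/4}$. At the same level, the median of Theorem 5.1(ii) has error $\mathcal O((\log B)^{3/2}/B)$.

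- **A fixed integrand.** The construction uses $L$ and $\eta$. Given any sequence $\omega_N\to\infty$, we may let $L\to\infty$ and $\eta\to0$ slowly enough with $N$. For a given type of data, a single sequence of rules then satisfies $\mathbb P(|\bar\mu_N(F)-\mu(F)|>\omega_N\varepsilon_N)\to0$ for every $F$ in the union of the classes over $L$.

## 6 Conclusion

For curved singularities, the best point sets for error quantiles converge polynomially faster than any linear rule can in mean square. Our point sets are far from having low discrepancy: in the analytic case, at a fixed $\eta$, they lie on $\mathcal O(\log N)$ pieces of hyperplanes. They confine the large errors to an event of small probability, which the median then discards.

For jumps in the plane, the order in $N$ is settled at fixed confidence. Three questions remain open: whether the gain of one dimension is optimal for $d\ge3$, whether the factor $e^{C/\eta}$ is necessary, and what happens when the singular set has corners. Our constants are large, and we make no claim about practical budgets.

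## A Estimates on the sections

**Proof of Lemma 4.1.** We use the coordinates $(y,t)$, where $t=z_d+V_Q\cdot y$. The cube $Q^*$ becomes a convex open set $\Omega$, and $T_i$ becomes $\partial_{y_i}\phi$.

In case (b), we may assume $\partial_{y_1}\phi\ge\rho$ on $\Omega$, after relabelling and reflecting. Write $(y,t)=(y_1,w)$. By convexity, $(y_1,w)\mapsto(\phi,w)$ is a diffeomorphism from $\Omega$ onto an open set $\Omega'$. Denote its inverse by $\Phi(u,w)=(g(u,w),w)$.

*The $C^r$ case.* The function $f=1$, the term $a_0$, and case (a) are handled by differentiating under the integral sign. In case (b), extend $b=\chi_Qa_1$ by zero and put

$$I(s,w)=\int_s^\infty b(y_1,w)\,dy_1,\qquad H(w)=\int b\,\mathbb 1_{\phi>0}\,dy_1.$$

On the open set $\{w:(0,w)\in\Omega'\}$, we have $H(w)=I(g(0,w),w)$. Implicit differentiation bounds the derivatives of $g$ up to order $r$ by $K$.

For any other $w_0$, the function $\phi$ has a constant sign on the segment $\Omega\cap\{w=w_0\}$. The support of $b$ is compact in $\Omega$. So, near $w_0$, the function $H$ coincides either with $0$ or with $I(-\infty,\cdot)$.

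Thus $\|H\|_{C^r}\le K$. Integrating over $y_2,\dots,y_k$ gives the result.

*The analytic case.* We first prove a bound for compositions. Let $\zeta$ and $\psi$ be holomorphic on a disc of radius $1/K$ around a real point $t_0$, with values in $\mathbb C^d$ and $\mathbb C$. Assume that both are bounded by $K$ and that $\zeta$ is real on the real axis. Then

$$\big|(\psi\cdot\chi_Q\circ\zeta)^{(\ell)}(t_0)\big|\le(K\ell)^\ell. \tag{A.1}$$

Indeed, the derivative does not change when $\chi_Q$ is replaced by its Taylor polynomial $\Pi$ of degree $\ell$ at $\zeta(t_0)$. The bounds on $\chi$ give

$$|\Pi(z)|\le\exp\big(C\ell\,|z-\zeta(t_0)|/\rho\big).$$

On a smaller disc, again of radius $1/K$, we have $|\zeta-\zeta(t_0)|\le\rho$. Cauchy's inequality on this disc proves (A.1).

The data $a_0,a_1,\phi$ have bounded holomorphic extensions to complex balls of radius $c$ around each point. In case (a), $s_A(\phi)$ extends to balls of radius $c\rho$, with bound $K$. So (A.1), with $\zeta$ affine, covers $f=1$, the term $a_0$, and case (a).

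In case (b), the substitution $u=\phi$ turns the singular term into

$$\int\tilde b(u,w)\,s_A(u)\,du\,dy_2\cdots dy_k,\qquad\tilde b=(\chi_Q\circ\Phi)\,(a_1\circ\Phi)\,\partial_ug.$$

The function $\tilde b$ is $C^\ell$ and has compact support in $\Omega'$. The map $(\phi,w)$ has bounded second derivatives, and the inverse of its differential has norm at most $C/\rho$. By the holomorphic inverse function theorem, $\Phi$ extends to a complex ball of radius $c\rho^2$ around each point of $\Omega'$, with derivative bounded by $C/\rho$.

Now (A.1) gives $|\partial_t^\ell\tilde b|\le(K\ell)^\ell$. Since $s_A$ is locally integrable, we may differentiate under the integral sign. ∎

**Proof of Proposition 4.3.** The formula for the mean holds by construction.

Let $\tau<1$ be a power of $1/2$ with

$$2^{-k-1}\le Nh\tau^k<1/2.$$

Cut each piece into closed parameter intervals of length $\tau^k$, called *cells*. There are $J\tau^{-k}\le KN$ cells. Each has mass less than $1/(2N)\le\nu(1)/N$, so it overlaps at most two strata. The image of a cell has diameter at most $C\tau$.

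On a piece of type (b), monotonicity of $\phi$ along one coordinate gives

$$|\{x:|\phi(\Gamma(x))-u|\le s\}|\le Ks\qquad(u\in\mathbb R,\ s>0). \tag{A.2}$$

On a piece of type (a), this holds for $u=0$.

Let $\tilde s$ agree with $s_A$ outside $(0,\tau)$, and let $\tilde s(u)=u\tau^{-1-A}$ on $(0,\tau)$. This function is continuous and bounded by $\tau^{-A}$, and its total variation is at most $2\tau^{-A}$. On each piece, write

$$F\circ\Gamma=f_1+f_2,\qquad f_2=(a_0+a_1\tilde s(\phi))\circ\Gamma.$$

*The part $f_1$.* We have $|f_1|\le C\phi^{-A}\mathbb 1_{0<\phi<\tau}$. By (A.2) and $A<1/2$,

$$\int f_1^2\,\varpi\le Jh\,K\tau^{1-2A}\le K\tau^{1-2A}.$$

The variance of the stratified average of $f_1$ is therefore at most $K\tau^{1-2A}/N$.

*The part $f_2$.* The oscillation of $f_2$ on a cell is at most

$$C\tau^{1-A}+C\int_{\phi(\text{cell})}|\tilde s'|,$$

where $\phi(\text{cell})$ is an interval of length at most $C\tau$. On a piece of type (a), $|\tilde s'|\le K$ on this interval. On a piece of type (b), (A.2) shows that each real number belongs to $\phi(\text{cell})$ for at most $K\tau^{1-k}$ cells. In both cases, the oscillations over the cells of one piece sum to at most $K\tau^{1-k-A}$.

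The oscillation on a stratum is bounded by the sum of the oscillations on the cells that it overlaps, plus the jumps at the junctions between pieces inside it. There are fewer than $J$ junctions, and $|f_2|\le C\tau^{-A}$. Hence

$$\sum_{\text{strata}}(\operatorname{osc}f_2)^2\le C\tau^{-A}\sum_{\text{strata}}\operatorname{osc}f_2\le KJ\tau^{1-k-2A}\le KN\tau^{1-2A}.$$

By independence, the variance of the average of $f_2$ is also at most $K\tau^{1-2A}/N$.

Since $\tau\le(Nh)^{-1/k}\le K(D/N)^{1/k}$, both variances are at most $K\varepsilon_N^2$. ∎

## B Lower bound in the plane

We prove Theorem 5.3 by averaging over a random integrand, following Bakhvalov's method. For $C^r$ boundaries, bounds of this type are classical in set estimation [15]. The argument below also covers the analytic class.

Here $\varepsilon_N=\sqrt D/N$, with $D=N^{1/(r+1)}$ or $D=\log N$. Put $q=\lfloor D\rfloor$ and $\tau=q/(60N)$.

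**The random integrand.** Let $\mathcal K_q$ be the Fejér kernel of degree $q-1$, and let $\mathsf v=(2\mathcal K_{2q}-\mathcal K_q)/(4q)$. For $\xi\in\mathbb R^{4q}$, set

$$G_\xi(x)=\sum_{j=0}^{4q-1}\xi_j\,\mathsf v\Big(x-\frac j{4q}\Big).$$

If $\xi\in[-1,1]^{4q}$, then $|G_\xi|\le3$. If $\xi_j=p(j/4q)$ for a trigonometric polynomial $p$ of degree less than $q$, then $G_\xi=p$. Define

$$F_{\xi,a}(x,y)=\mathbb 1\{\sin2\pi(y-a)>\tau G_\xi(x)\}.$$

For $\xi\in[-1,1]^{4q}$, Bernstein's inequality gives $|\tau G_\xi^{(i)}|\le3\tau(4\pi q)^i$. This is at most $(8\pi)^ii!$ for all the required orders $i$. In the $C^r$ case this follows from $q^{r+1}\le N$. In the analytic case it follows from $(q/2)^i\le i!\,e^{q/2}\le i!\sqrt N$.

On a ball of radius $1/100$ that meets the boundary, the $y$-derivative of the sine has modulus at least one. On the other balls, $F_{\xi,a}$ is constant. Thus $F_{\xi,a}\in\mathcal F$, and

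$$\mu(F_{\xi,a})=\frac12-\frac1\pi\int_0^1\arcsin(\tau G_\xi(x))\,dx. \tag{B.1}$$

Take $a$ uniform on $[0,1]$. Independently, take the $\xi_j$ i.i.d. with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $f$ be the density of $\xi$.

**An invisible perturbation.** Fix the seed of the algorithm. Call a node $(x_i,y_i)$ *active* if $|\sin2\pi(y_i-a)|\le3\tau$. The values at the other nodes do not depend on $\xi$. The expected number of active nodes is at most $3\tau N=q/20$. So, with probability at least $0.9$ over $a$, there are at most $q/2$ of them. Fix such an $a$.

We use a rank argument in the spirit of Vybíral [20]. Let $\mathbf u(x)=q^{-1/2}(e^{2\pi\mathrm ijx})_{0\le j<q}$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $\mathbf u(x_i)$, $i$ active. The function $p(x)=|\Pi\mathbf u(x)|^2$ is a trigonometric polynomial of degree less than $q$. It vanishes at the active abscissae and satisfies

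$$0\le p\le1,\qquad\int_0^1p=\frac{\operatorname{tr}\Pi}q\ge\frac12.$$

Put $b_j=p(j/4q)$ and $\theta=1/(20\sqrt q)$. Then $\theta|b|\le1/10$ and $G_{\xi+\theta b}=G_\xi+\theta p$.

Suppose that $\xi$ and $\xi+\theta b$ both lie in $[-1,1]^{4q}$. The two corresponding integrands agree at every node. By (B.1), their integrals differ by at least

$$\frac1\pi\Big(\frac{\tau\theta}2-54\tau^3\Big)\ge\frac{\tau\theta}8$$

for large $N$. The error is therefore at least $\tau\theta/16$ on one of them.

**Conclusion.** Each coordinate of $\xi$ has Fisher information $\pi^2$, so $\|\partial_bf\|_1\le\pi|b|$. The probability over $\xi$ of an error at least $\tau\theta/16$ is thus at least

$$\frac12\int\min\{f(\xi),f(\xi+\theta b)\}\,d\xi\ge\frac12\Big(1-\frac\pi{20}\Big)>0.42.$$

Averaging over $a$ and the seed gives a probability larger than $0.9\times0.42>1/3$. Some fixed $F\in\mathcal F$ therefore satisfies

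$$e(\hat\mu,1/3,F)\ge\frac{\tau\theta}{16}\ge c\,\frac{\sqrt D}N. \qquad∎$$
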